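\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\price}{\mathfrak{P}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\clip}{C_{\textup{clip}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\opnorm}[1]{\left\|#1\right\|_{\textup{op}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}

\title{One Hermite Coefficient Decides Whether Privacy Is Free\\ in the Overparameterized Regime}
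\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bombari and Mondelli proved that, in a wide random features model, differentially private gradient descent (DP-GD) attains the test loss of ordinary GD, even for a privacy parameter $\varepsilon=o(1)$. Their theorem allows any well-conditioned sub-Gaussian data in dimension $d$, but it needs $d\ll n\ll d^{3/2}$ samples and an activation whose second Hermite coefficient is zero. Both restrictions were expected to be technical. We determine whether privacy is free on this class of data for every non-linear Lipschitz activation and every window $d^{\ell}\ll n\ll d^{\ell+1}$: it is free \emph{if and only if} the Hermite coefficient $\mu_{\ell+1}$ vanishes. If $\mu_{\ell+1}\neq0$, every private algorithm has excess risk $\Omega(1)$ at every constant $\varepsilon$. If $\mu_{\ell+1}=0$, the GD predictor can be compressed to $o(n)$ bits, and an exponential-time learner matches it with polynomially small $\varepsilon$. For $\tanh$ and ReLU, free privacy therefore disappears and returns infinitely often as $n$ grows. We also show that DP-GD misses all of these returns, however it is tuned.
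\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dwork} limits the influence of a single training sample on a learned model, and it is usually enforced by clipping and perturbing gradients \cite{abadi}. Its cost can be measured by the \emph{excess population risk}
\begin{equation}\label{eq:excess}
\cR_{\textup P}=\cR(f)-\cR(f_{\theta^*}),\qquad \cR(f)=\E_{(x,y)\sim P}\left[(f(x)-y)^2\right],
\end{equation}
where $f$ is the private predictor and $f_{\theta^*}$ is the one found by non-private gradient descent (GD).

Bombari and Mondelli \cite{BM} studied \eqref{eq:excess} in the random features (RF) model with input dimension $d$, sample size $n$ and $p=\Omega(n^2)$ parameters. They proved that DP-GD has $\cR_{\textup P}=o(1)$ whenever $\varepsilon\gg d/n$, up to logarithms, and called this \emph{privacy for free}. Their result asks little of the data: bounded labels and normalized, well-conditioned, sub-Gaussian inputs. It does require $d\ll n\ll d^{3/2}$, and that the Hermite coefficients of the activation satisfy $\mu_0=\mu_2=0\ne\mu_1$. They attribute the condition on the activation to convenience, and they suggest that the theorem extends to every window $d^\ell\ll n\ll d^{\ell+1}$. Their reason is that, for uniform data on the sphere, the test loss of GD is flat across each window \cite{ghorbani,mmm}, which leaves spare samples to spend on privacy.

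For which activations and sample sizes can such an extension hold? Where it fails, is DP-GD at fault, or is privacy itself?

\subsection{Main contribution}

We keep the model, the baseline and the data class of \cite{BM}, and we ask whether \emph{any} private algorithm matches GD on that class.

\begin{theorem*}[main result -- informal]
Take a non-linear Lipschitz activation, and let $d^\ell\ll n\ll d^{\ell+1}$ with $\ell\geq1$.
\begin{enumerate}
\item If $\mu_{\ell+1}\neq0$, every $(\varepsilon,1/n)$-DP algorithm with constant $\varepsilon$ has worst-case excess risk $\Omega(1/(1+\varepsilon))$. For $\varepsilon=o(1)$, it does no better than the zero predictor on a task that GD solves with vanishing loss.
\item If $\mu_{\ell+1}=0$, an $(\varepsilon,0)$-DP algorithm has $\cR_{\textup P}\le o(1)$ on the whole class, provided that
\[
\varepsilon\gg\left(\frac{d^\ell}{n}+\frac{n}{d^{\ell+1}}\right)\log d .
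\]
\item If one of $\mu_2,\dots,\mu_{2\ell}$ is non-zero, there is a task that GD solves and on which DP-GD with $\varepsilon=\mathcal O(1)$ and $\delta=o(1)$ learns nothing, for all hyper-parameters.
\end{enumerate}
\end{theorem*}

Table \ref{tab} shows the outcome for two common activations.\footnote{For ReLU, $\mu_k\ne0$ exactly when $k=1$ or $k$ is even. For $\tanh$, $\mu_k\ne0$ exactly when $k$ is odd. Indeed, $\tanh'(z)=\int\cos(tz)\,\pi(t)\,\textup dt$ for a positive density $\pi$, so $\sqrt{k!}\,\mu_k=\pm\int t^{k-1}e^{-t^2/2}\pi(t)\,\textup dt$ for odd $k$.} We highlight three points. \emph{(i)} The condition $\mu_2=0$ in \cite{BM} is necessary: without it, the conclusion fails inside the range $d\ll n\ll d^{3/2}$, and for all algorithms. \emph{(ii)} Free privacy is not monotone in $n$. For $\tanh$ it is lost at $d^2$, regained after $d^3$, lost at $d^4$, and so on. \emph{(iii)} Where it is regained, DP-GD cannot deliver it.

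\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
& $d\ll n\ll d^2$ & $d^2\ll n\ll d^3$ & $d^3\ll n\ll d^4$ & $d^4\ll n\ll d^5$\\
\midrule
$\tanh$, best algorithm & free & not free & free & not free\\
$\tanh$, DP-GD & free if $n\ll d^{3/2}$ \cite{BM} & not free & not free & not free\\
ReLU, best algorithm & not free & free & not free & free\\
ReLU, DP-GD & not free & not free & not free & not free\\
\bottomrule
\end{tabular}
\caption{Whether privacy is free, in the worst case over the data class of \cite{BM}.}\label{tab}
\end{table}

The intuition is as follows. GD picks up any feature whose kernel eigenvalue is of order $1/n$ or more. Sub-Gaussian data can hide a \emph{generic} polynomial of degree $\ell+1$ at exactly this level, and a private learner sees only an $\varepsilon$-fraction of such a signal. Polynomials of degree $k\geq\ell+2$ can also reach this level, but they cannot be generic. We show that they are well approximated using about $n^2/d^{k}$ points of $\R^d$. This amounts to $o(n)$ numbers, which is few enough to select privately.

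Section \ref{sec:related} reviews earlier work, Section \ref{sec:setting} defines the price of privacy, and Section \ref{sec:main} states the results. They are proved in Section \ref{sec:proof}, with standard estimates in Appendix \ref{app}. Section \ref{sec:end} lists what remains open.

\section{Related work}\label{sec:related}

\paragraph{Private regression.} Dimension-free guarantees for generalized linear models \cite{jain,song,arora} are vacuous here, because the interpolator can have squared norm of order $n$ for unit-norm features. The corresponding lower bounds, like that of \cite{nguyen} for large-margin halfspaces, choose the feature vectors freely, so they do not address random features of sub-Gaussian inputs. For linear regression the cost of privacy is of order $d^2/(n\varepsilon)^2$, up to logarithms \cite{cai,BLSM}, and it vanishes for $n\gg d$ and constant $\varepsilon$. The closest result to ours is the upper bound of \cite{BM}.

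\paragraph{Kernels in the polynomial regime.} On the sphere, RF and kernel interpolators learn polynomials of degree at most $\ell$ in the $\ell$-th window, while the higher degrees act as a ridge penalty \cite{ghorbani,mmm}. Our analysis of GD borrows from these works the decomposition of the kernel matrix into a low-rank part and a multiple of the identity. With $n=d^\kappa$, the learnable degree is bounded by $\lfloor2\kappa\rfloor$ for more general data \cite{donhauser,wangzhu}, and by $\lfloor4\kappa/3\rfloor$ for anisotropic Gaussian data \cite{kaushik}. Our examples have dependent coordinates, and on them GD does learn degrees between $\ell+1$ and $2\ell$.

\paragraph{Fingerprinting and compression.} Our lower bound uses the fingerprinting method \cite{buv,dssuv} in its score form \cite{score}. That method is usually applied to an estimate of a parameter. We apply it to an arbitrary predictor, by combining it with Plackett's Gaussian interpolation \cite{plackett}. Other prediction tasks that force dependence on individual samples appear in \cite{feldman,brown,fkl}. Our upper bound runs the exponential mechanism \cite{mt} on a small class, as in \cite{klnrs,blr}, and the class is built by Maurey's sampling argument \cite{pisier}. The new observation is that a single gap in the Hermite expansion makes this class small enough.

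\section{The price of privacy}\label{sec:setting}

Let $V\in\R^{p\times d}$ have i.i.d.\ $\mathcal N(0,1/d)$ entries. The RF model is
\[
f_\theta(x)=\varphi(x)^\top\theta,\qquad \varphi(x)=\phi(Vx)/\sqrt p .
\]
The factor $1/\sqrt p$, absent in \cite{BM}, only rescales $\theta$. Given $n$ i.i.d.\ samples, let $\Phi\in\R^{n\times p}$ have rows $\varphi(x_i)$, and let $Y\in\R^n$ hold the labels. The baseline is the limit $\theta^*=\Phi^+Y$ of gradient flow on the quadratic loss, started at zero.

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\P(\mathcal A(D)\in S)\le e^\varepsilon\P(\mathcal A(D')\in S)+\delta$ for all events $S$ and all datasets $D,D'$ that differ in one sample. We let $\mathcal A$ see $V$, run for any amount of time, and output any measurable function $f$.

\begin{definition}
For a class $\cP$ of data distributions, the \emph{price of privacy} is
\[
\price(\varepsilon,\delta)=\inf_{\mathcal A\ (\varepsilon,\delta)\textup{-DP}}\ \sup_{P\in\cP}\ \E\left[\min\{(\cR_{\textup P})_+,4\}\right],
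\]
where the expectation is over $V$, the training set and the algorithm.
\end{definition}

Thanks to the truncation, $\price\to0$ means exactly that some algorithm has $\cR_{\textup P}\le o(1)$ with probability $1-o(1)$, uniformly on $\cP$. Unlike the bound on $|\cR_{\textup P}|$ in \cite{BM}, this does not penalize an algorithm for beating GD. For labels in $[-1,1]$, the zero predictor gives $\price\le1$.

DP-GD \cite[Algorithm 1 and Proposition 3.2]{BM} starts at $\theta_0=0$ and performs $T$ steps
\begin{equation}\label{eq:dpgd}
\theta_t=\theta_{t-1}-\frac\eta n\sum_{i=1}^n g_{i,t}+\sqrt\eta\,\frac{2\clip}{n}\,\sigma\,\mathcal N(0,I_p),\qquad \sigma\ge\frac{\sqrt{8\eta T\log(1/\delta)}}{\varepsilon},
\end{equation}
where $g_{i,t}$ is the gradient of the $i$-th loss at $\theta_{t-1}$, clipped to norm at most $\clip$.

\section{Main result}\label{sec:main}

\begin{assumption}[Data distribution]\label{ass:data}
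Fix a large enough absolute constant $C_0$. The class $\cP$ consists of all laws of $(x,y)$ with $\norm x_2=\sqrt d$, $\norm x_{\psi_2}\le C_0$, $\E[xx^\top]\succeq I/C_0$ and $|y|\le1$.
\end{assumption}
This is Assumption 1 of \cite{BM} with its constants named.

\begin{assumption}[Activation function]\label{ass:act}
The function $\phi$ is fixed, Lipschitz and not affine. Its coefficients in the orthonormal Hermite basis are $\mu_0,\mu_1,\dots$
\end{assumption}
A Lipschitz polynomial is affine, so infinitely many $\mu_k$ are non-zero.

\begin{assumption}[Parameter scaling]\label{ass:scal}
As $d\to\infty$, we have $n=\mathcal O(\sqrt p)$ and $\log n/\log d\to\kappa\in(\ell,\ell+1)$ for an integer $\ell\ge1$.
\end{assumption}
The lower bound on $p$ is that of \cite{BM}, and we need no upper bound. The nearest active degrees on the two sides of $\kappa$ are
\[
k_-=\max\left(\{1\}\cup\{k\le\ell:\mu_k\ne0\}\right),\qquad k_+=\min\{k>\ell:\mu_k\ne0\}.
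\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:data}--\ref{ass:scal} hold.
\begin{enumerate}
\item[(a)] If $\mu_{\ell+1}\ne0$, there are $c,C>0$, depending only on $\phi$ and $\ell$, such that for every fixed $\varepsilon>0$,
\[
\liminf_{d\to\infty}\price(\varepsilon,1/n)\ge\max\left\{\frac{c}{1+\varepsilon},\,1-C\varepsilon\right\}.
\]
\item[(b)] If $\mu_{\ell+1}=0$, then $\price(\varepsilon,0)\to0$ whenever
\begin{equation}\label{eq:budget}
\varepsilon\gg\left(\frac{d^{k_-}}{n}+\frac{n}{d^{k_+-1}}\right)\log d .
\end{equation}
\item[(c)] If $k_-\ge2$ and $\varepsilon\ll d^{k_-}/n$, then $\price(\varepsilon,1/n)\to1$.
\end{enumerate}
\end{theorem}

In case (b) we have $k_+\ge\ell+2$, so the RHS of \eqref{eq:budget} is polynomially small. If moreover $k_-\geq 2$ and $\kappa<(k_-+k_+-1)/2$, then (c) shows that \eqref{eq:budget} is optimal up to the logarithm. For $\tanh$, this covers $\kappa\in(\ell,\ell+1/2)$ for all odd $\ell\ge3$.

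\begin{theorem}\label{thm:dpgd}
Let Assumptions \ref{ass:data}--\ref{ass:scal} hold, let $\mu_k\ne0$ for some $2\le k\le2\ell$, and let $\varepsilon/\sqrt{\log(1/\delta)}\to0$. Then there are distributions $P\in\cP$, with isotropic inputs and noiseless labels in $\{\pm1\}$, such that for every sequence of hyper-parameters $(\eta,T,\clip,\sigma)$ allowed in \eqref{eq:dpgd},
\[
\cR(f_{\theta^*})=o(1)\qquad\text{and}\qquad\cR(f_{\theta_T})\ge1-o(1),
\]
with probability $1-o(1)$.
\end{theorem}

The hypothesis on $(\varepsilon,\delta)$ includes every constant $\varepsilon$ with $\delta=1/n$. The same proof covers the continuous-time limit analyzed in \cite{BM}, with $\eta T$ replaced by the stopping time.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:dpgd}}\label{sec:proof}

\paragraph{Notation.} Assumptions \ref{ass:data}--\ref{ass:scal} are in force and $d$ is large. The constants $c,C>0$ may depend on $\phi,\kappa,C_0$ and may differ between occurrences. We write $a\ll b$ for $a=o(b)$, and $o_\P,\mathcal O_\P$ for orders in probability. An unadorned norm is that of $L^2(P)$. Let $\kk(t)=\sum_k\mu_k^2t^k$, so that $\E_V[\varphi(x)^\top\varphi(x')]=\kk(x^\top x'/d)$. For a sample $x_1,\dots,x_m$, set
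\[
K_{ij}=\varphi(x_i)^\top\varphi(x_j),\qquad\bar K_{ij}=\kk(x_i^\top x_j/d).
\]
The operator $\cK$ on $L^2(P)$ is $(\cK g)(x)=\E_{(x',y')}[\kk(x^\top x'/d)\,g(x',y')]$, and we view the label $y$ as an element of $L^2(P)$. For independent inputs from $P\in\cP$, the variable $x^\top x'/\sqrt d$ is sub-Gaussian. Hence, for each fixed $j$,
\begin{equation}\label{eq:mom}
\E\,|x^\top x'/d|^j=\mathcal O(d^{-j/2}).
\end{equation}
We denote by $\cG_m$ the event of Lemma \ref{lem:kernel} for a sample of size $m$.

\subsection{Technical outline}

Both lower bounds use data for which the label is, at least approximately, an eigenfunction of $\cK$. The loss of GD on such data has an explicit limit. Let $\gamma=\sum_{k>\ell}\mu_k^2>0$.

\begin{lemma}\label{lem:gd}
Let $P\in\cP$ be finitely supported, with $y\in\{\pm1\}$. Suppose that $\norm{\cK y-\lambda y}=o(\lambda)$ and $n\lambda/\gamma\to\omega\in(0,\infty]$. Then $\cR(f_{\theta^*})\to(1+\omega)^{-2}$ in probability.
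\end{lemma}

For Theorem \ref{thm:main} we use the following \emph{planted model}. Fix $1\le q\le\ell$ with $\mu_{q+1}\ne0$, and let $1/d\ll\beta\ll1$. Set $r=\lfloor d/(q+1)\rfloor$ and $r'=d-qr$, and let $M\in\R^{r'\times r^q}$ have i.i.d.\ standard Gaussian entries. Given $M$, draw independently a uniform sign $y$, uniform blocks $u^1,\dots,u^q\in\{\pm1\}^r$ and $g\sim\mathcal N(0,I_{r'})$. Put $u=(u^1,\dots,u^q)$ and
\begin{equation}\label{eq:planted}
\psi(u)=r^{-q/2}\,u^1\otimes\dots\otimes u^q,\qquad z=\sqrt\beta\,y\,M\psi(u)+\sqrt{1-\beta}\,g,\qquad w=\sign(z).
\end{equation}
Let $P_M$ be the law of $(x,y)$, where $x=(u,w)\in\{\pm1\}^d$. The next two lemmas say that GD detects the planted signal once $n\beta/d^q$ is of order one, while a private algorithm needs $\varepsilon n\beta/d^q$ to be of order one.

\begin{lemma}\label{lem:planted}
Let $\lambda=\frac2\pi\,q!\,\mu_{q+1}^2\,\beta d^{-q}$. With probability $1-o(1)$ over $M$, we have $P_M\in\cP$ and $\norm{\cK y-\lambda y}=o(\lambda)$.
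\end{lemma}

\begin{lemma}\label{lem:finger}
Let an $(\varepsilon,1/n)$-DP algorithm receive $n$ samples from $P_M$ and output a function $F$ with values in $[-1,1]$. Then, on average over $M$, the samples and the algorithm,
\[
\E[\cR(F)]\ge1-\tfrac94A^2-C\beta,\qquad A=12\,\frac{n\beta}{r^q}\,\min\{\varepsilon,\sqrt\varepsilon\}.
\]
\end{lemma}

The gain of a private algorithm is thus quadratic in the signal strength, whereas the gain of GD in Lemma \ref{lem:gd} is linear for small $\omega$. This is what produces a gap at large $\varepsilon$.

The upper bound rests on the following lemma, applied to the high-degree part of the features. Its error depends on the Frobenius norm of their covariance, which is polynomially small even though the trace is of order one.

\begin{lemma}\label{lem:sparse}
Let $\xi$ be a random vector with $\norm\xi_2\le B$, let $\Sigma=\E[\xi\xi^\top]$, and let $\varsigma>0$ satisfy $\varsigma\geq\norm\Sigma_F$. For every vector $\theta$ and integer $N\geq1$, there are values $\xi_1,\dots,\xi_N$ of $\xi$ and scalars $|b_i|\le2B\norm\theta_2/\varsigma$ such that
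\[
\Big\|\Sigma^{1/2}\Big(\theta-\sum_{i=1}^Nb_i\xi_i\Big)\Big\|_2^2\le\frac{3\varsigma\norm\theta_2^2}{\sqrt N}.
\]
\end{lemma}

\subsection{Analysis of the non-private baseline}

\paragraph{Proof of Lemma \ref{lem:gd}.} Work with $m=n+1$ samples, on the event $\cG_m$, where $\opnorm{\bar K^{-1}}\le C$. We first prove
\begin{equation}\label{eq:claims}
\norm{\gamma\bar K^{-1}-I}_F=o_\P(\sqrt n),\qquad\Big\|\gamma\bar K^{-1}Y-\frac{Y}{1+\omega}\Big\|_2=o_\P(\sqrt n).
\end{equation}
Call a matrix \emph{negligible} if it is the sum of a matrix of rank $o(n)$ and a matrix of Frobenius norm $o_\P(\sqrt n)$. By the Eckart--Young theorem, a negligible matrix of bounded operator norm has Frobenius norm $o_\P(\sqrt n)$.

The terms of degree at most $\ell$ in $\kk$ contribute to $\bar K$ a matrix of rank at most $(d+1)^\ell=o(n)$. The other terms contribute $\gamma I$ plus an off-diagonal matrix, whose expected squared Frobenius norm is $\mathcal O(n^2d^{-\ell-1})=o(n)$ by \eqref{eq:mom}. So $\bar K-\gamma I$ is negligible. Multiplying by $\bar K^{-1}$ gives the first claim.

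For the second claim, suppose first that $\omega=\infty$. The function $h=\cK y/\lambda$ satisfies $\norm{h-y}=o(1)$. Its squared norm in the reproducing kernel Hilbert space of $\kk$ is $\langle y,\cK y\rangle/\lambda^2=o(n)$. Thus $H=(h(x_i))_{i\le m}$ satisfies $H^\top\bar K^{-1}H=o(n)$ and $\norm{H-Y}_2=o_\P(\sqrt n)$, and the claim follows.

Now let $\omega<\infty$. On the support of $P$, write $\kk(x^\top x'/d)=\sum_j\lambda_je_j(x)e_j(x')$ with orthonormal $e_j$. Set $L=\log^2n$ and $J=\{j:\lambda_j>L/n\}$. By \eqref{eq:mom}, $\cK$ is within squared Hilbert--Schmidt distance $Cd^{-\ell-1}$ of an operator of rank at most $(d+1)^\ell$. Therefore,
\begin{equation}\label{eq:spec}
L^2|J|+n^2\sum_{j\notin J}\lambda_j^2=\sum_j\min\{n\lambda_j,L\}^2\le L^2(d+1)^\ell+Cn^2d^{-\ell-1}\le n^{1-c}.
\end{equation}
If $P_J$ is the projector on the span of $(e_j)_{j\in J}$, then
\begin{equation}\label{eq:PJ}
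\norm{P_Jy}\le\frac{\norm{\cK y-\lambda y}}{L/n-\lambda}=o(1/L).
\end{equation}
Split $\bar K=K_1+K_2$, where $K_1$ collects the indices in $J$, and let $\Psi=(e_j(x_i))_{i\le m,\,j\in J}$. The vectors $(e_j(x))_{j\in J}$ and $(\sqrt{n\lambda_j/L}\,e_j(x))_{j\notin J}$ have squared norm at most $\kk(1)n/L$. The first has second moment $I$, and the second at most $I$. By Lemma \ref{lem:bern}, with probability $1-o(1)$,
\[
\Psi^\top\Psi\succeq\tfrac m2I,\qquad\opnorm{K_2}\le4L .
\]
Let $\Pi$ project on the column space of $\Psi$. We have $\E\norm{\Psi^\top Y}_2^2\le m|J|+m^2\norm{P_Jy}^2$, so \eqref{eq:spec} and \eqref{eq:PJ} give $\norm{\Pi Y}_2=o_\P(\sqrt n/L)$. Since $K_1=K_1\Pi$,
\begin{equation}\label{eq:K1}
\norm{\bar K^{-1}K_1Y}_2=\norm{(I-\bar K^{-1}K_2)\Pi Y}_2=o_\P(\sqrt n).
\end{equation}
Let $\Gamma$ be the diagonal part of $K_2$. By \eqref{eq:spec}, $\bar K-\Gamma$ is negligible. Hence $\Gamma-\gamma I$ is negligible and bounded, and $\norm{\Gamma Y-\gamma Y}_2=\norm{\Gamma-\gamma I}_F=o_\P(\sqrt n)$. Given $x_i$, the sum $\sum_{i'\ne i}(K_2)_{ii'}y_{i'}$ has mean $n\,((I-P_J)\cK y)(x_i)$, and its expected conditional variance is at most $n\sum_{j\notin J}\lambda_j^2=o(1)$. Moreover, $\norm{n(I-P_J)\cK y-\gamma\omega y}=o(1)$ by \eqref{eq:PJ} and the hypothesis. Altogether,
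\[
\norm{K_2Y-\gamma(1+\omega)Y}_2=o_\P(\sqrt n).
\]
Inserting this and \eqref{eq:K1} in $Y=\bar K^{-1}(K_1+K_2)Y$ proves the second claim.

By Lemma \ref{lem:kernel}, \eqref{eq:claims} also holds with $K$ in place of $\bar K$. Let $f_{-i}$ be the GD predictor trained without sample $i$. Block inversion gives the leave-one-out identity
\[
y_i-f_{-i}(x_i)=\frac{(K^{-1}Y)_i}{(K^{-1})_{ii}},\qquad (K^{-1})_{ii}\ge\frac1{K_{ii}}\ge c .
\]
Put $\Delta_i=y_i-f_{-i}(x_i)-y_i/(1+\omega)$. On $\cG_m$, the average of the $\Delta_i^2$ is bounded, and it is $o_\P(1)$ by \eqref{eq:claims}. By exchangeability, $\E[\Delta_m^2\mathbf 1_{\cG_m}]\to0$. Now $f_{-m}=f_{\theta^*}$, which is bounded by $C\sqrt n$ on the event $\cG_n$ for the first $n$ samples. As $\P(\cG_m^c)\le n^{-2}$, we get $\E[\Delta_m^2\mathbf 1_{\cG_n}]\to0$. The last sample is a fresh test point, so $\norm{y-f_{\theta^*}-y/(1+\omega)}=o_\P(1)$. \qed

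\subsection{Analysis of the planted model}

\paragraph{Proof of Lemma \ref{lem:planted}.} \emph{Membership in $\cP$.} For fixed $u^2,\dots,u^q$, we can write $M\psi(u)=Gu^1/\sqrt r$, where $G$ is an $r'\times r$ standard Gaussian matrix. It satisfies $\P(\opnorm G>4\sqrt d)\le e^{-2d}$. By a union bound, with probability at least $1-e^{-d}$, the matrix $H=\sqrt{\beta/((1-\beta)r)}\,G$ has $\opnorm H\le1$ for all $u^2,\dots,u^q$. Fix such an $M$.

Given $(u,y)$, the entries of $w$ are independent signs with mean vector $y\,\mathsf e(Hu^1)$, where $\mathsf e(t)=\operatorname{erf}(t/\sqrt2)$. For a unit vector $v$, the variable $v^\top(w-\E[w\,|\,u,y])$ is therefore sub-Gaussian. The derivative $\mathsf e'$ is positive and unimodal with maximum $\sqrt{2/\pi}$, so $\mathsf e$ is a difference of two convex $1$-Lipschitz functions. The same then holds for $u^1\mapsto v^\top\mathsf e(Hu^1)$. This function is odd, so it has mean zero and is sub-Gaussian by Lemma \ref{lem:tal}. Hence $\norm x_{\psi_2}$ is at most an absolute constant. Finally, $\E[uu^\top]=I$, averaging over $y$ gives $\E[uw^\top]=0$, and
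\[
\E[ww^\top]\succeq\operatorname{diag}\left(1-\E[\mathsf e((Hu^1)_j)^2]\right)\succeq(1-2/\pi)I .
\]

\emph{The eigenvalue equation.} Draw $M$, then three independent samples from $P_M$, indexed by $0,1,2$. Let $\chi_a=x_0^\top x_a/d$. By Markov's inequality, it suffices to show that
\begin{equation}\label{eq:three}
\E_M\norm{\cK y-\lambda y}^2=\E[y_1y_2\,\kk(\chi_1)\kk(\chi_2)]-2\lambda\,\E[y_0y_1\,\kk(\chi_1)]+\lambda^2
\end{equation}
is $o(\lambda^2)$. We have $\lambda\ge d^{-q-1}$, and \eqref{eq:mom} holds outside a set of $M$ of probability $e^{-d}$. We may thus replace $\kk$ by a Taylor polynomial of large fixed degree.

Set $\rho^l_{ab}=(u_a^l)^\top u_b^l/r$, $\rho_{ab}=\prod_l\rho^l_{ab}$ and $W_a=w_0^\top w_a/r'$, so that $\chi_a=(r'W_a+r\sum_l\rho_{0a}^l)/d$. Condition on the $u$'s and the $y$'s, but not on $M$. The triples $(z_{0j},z_{1j},z_{2j})$ are then i.i.d.\ over $j$ and centered Gaussian, with unit variances and correlations $\beta y_ay_b\rho_{ab}$. Hence the conditional mean of $w_{aj}w_{bj}$ is
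\[
t_{ab}=\tfrac2\pi\,y_ay_b\arcsin(\beta\rho_{ab}),\qquad|t_{ab}|\le\beta|\rho_{ab}| .
\]
Expand a monomial in $W_1,W_2$ as a sum over coordinate indices, and group equal indices. In the conditional mean, each group contributes a factor $1$, $t_{01}$, $t_{02}$ or $t_{12}$, and the last requires a group of size at least two. A pattern with $e$ fewer groups than indices has total weight $(1+o(1))(r')^{-e}$. So the first expectation on the RHS of \eqref{eq:three} is a combination of boundedly many terms, with bounded coefficients, of the form
\begin{equation}\label{eq:term}
d^{-e}\,\E\Big[y_1y_2\,t_{01}^{a_1}t_{02}^{a_2}t_{12}^{a_3}\prod_{l=1}^q(\rho_{01}^l)^{b_{1l}}(\rho_{02}^l)^{b_{2l}}\Big],\qquad e\ge a_3 .
\end{equation}
Flipping the sign of $y_1$, $y_2$, $u_1^l$ or $u_2^l$ shows that \eqref{eq:term} vanishes unless $a_1+a_3$, $a_2+a_3$ and all the $b_{1l},b_{2l}$ are odd. With $a=a_1+a_2+a_3$, H\"older's inequality bounds its absolute value by
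\[
Cd^{-e}\beta^a\prod_l d^{-(a+b_{1l}+b_{2l})/2}.
\]
We compare this with $\lambda^2\asymp\beta^2d^{-2q}$ in three cases.
\begin{itemize}
\item If $a\ge3$, the term is $o(\lambda^2)$.
\item If $a=1$, then $a_3=1$ and $e\ge1$. Write $y_1y_2t_{12}=\frac2\pi\beta\rho_{12}+\mathcal O(\beta^3|\rho_{12}|^3)$. The remainder is bounded as in the case $a=3$, and the main part factorizes over $l$. The factor $\E[\rho_{12}^l(\rho_{01}^l)^{b_{1l}}(\rho_{02}^l)^{b_{2l}}]$ equals $r^{-2}$ if $b_{1l}=b_{2l}=1$, and is $\mathcal O(d^{-5/2})$ otherwise. The term is $\mathcal O(\beta d^{-1-2q})=o(\lambda^2)$, because $\beta\gg1/d$.
\item If $a=2$, then $a_1=a_2=1$. The term is $o(\lambda^2)$ unless $e=0$ and all the $b$'s equal $1$. This surviving term comes from the monomials $W_1\rho_{01}$ and $W_2\rho_{02}$, each of which has coefficient $\mu_{q+1}^2(q+1)!\,r'r^q/d^{q+1}$. The variables $\rho_{01},\rho_{02}$ are independent with second moment $r^{-q}$, so its contribution is
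\[
(1+o(1))\left(\mu_{q+1}^2(q+1)!\,\frac{r'r^q}{d^{q+1}}\cdot\frac{2\beta}{\pi r^q}\right)^2=(1+o(1))\lambda^2 .
\]
\end{itemize}
The second expectation expands in the same way into terms $d^{-e}\,\E[y_0y_1t_{01}^a\prod_l(\rho_{01}^l)^{b_l}]$. These vanish unless $a$ and all the $b_l$ are odd, and they are $\mathcal O(d^{-e}\beta^a\prod_ld^{-(a+b_l)/2})$. The term with $e=0$ and $a=b_1=\dots=b_q=1$ contributes $(1+o(1))\lambda$, and the others $o(\lambda)$. Hence \eqref{eq:three} is $o(\lambda^2)$. \qed

\paragraph{Proof of Lemma \ref{lem:finger}.} We move the label of the \emph{test} point continuously from $-1$ to $1$, while keeping the law of the training set fixed. For fresh $(u,g)$ and $s\in[-1,1]$, let
\[
z_s=s\sqrt\beta\,M\psi(u)+\sqrt{1-s^2\beta}\,g,\qquad x_s=(u,\sign z_s).
\]
For $G\in\{\pm F,\pm F^2\}$, put $a_G(s)=\E[G(x_s)]$. We claim that
\begin{equation}\label{eq:deriv}
a_G'(s)\le A\sqrt{\E[G(x_s)^2]}+C\beta .
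\end{equation}
Let $(u_i,y_i,g_i)$ generate the $i$-th training sample in \eqref{eq:planted}, and let $\psi_i=\psi(u_i)$. For fixed $(u,z)$, define $h(M,u,z)=\E[G(u,\sign z)\,|\,M]$. Differentiating the Gaussian densities of the training vectors $z_i$ gives the bounded gradient
\[
\nabla_Mh=\sqrt{\frac{\beta}{1-\beta}}\ \E\Big[G(u,\sign z)\sum_{i=1}^ny_ig_i\psi_i^\top\,\Big|\,M\Big].
\]
Given $u$, the pair $(M,z_s)$ is a non-degenerate Gaussian vector with standard marginals, and its only non-zero cross-covariances are $\operatorname{Cov}(M_{j\alpha},z_{s,j})=s\sqrt\beta\,\psi_\alpha(u)$. Its density $\pi_s$ therefore satisfies Plackett's identity $\partial_s\pi_s=\sqrt\beta\sum_{j,\alpha}\psi_\alpha(u)\,\partial_{M_{j\alpha}}\partial_{z_j}\pi_s$. We integrate by parts in $M$ and use $\partial_{z_j}\pi_s=-\pi_sg_j/\sqrt{1-s^2\beta}$, which gives
\begin{equation}\label{eq:score}
a_G'(s)=\frac{\beta}{\sqrt{(1-\beta)(1-s^2\beta)}}\sum_{i=1}^n\E[Z_i],\qquad Z_i=y_i\,g_i^\top U\psi_i,\qquad U=\E_{u,g}\left[G(x_s)\,g\,\psi(u)^\top\right].
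\end{equation}
The matrix $U$ depends only on $G$ and $M$. The functions $r^{q/2}g_j\psi_\alpha(u)$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\norm U_F^2\le r^{-q}\,\E_{u,g}[G(x_s)^2]\le r^{-q}.
\end{equation}

Let $S_i=\norm{U\psi_i}_2$. Run the algorithm again after replacing $g_i$ by an independent copy, and let $U'$ be the resulting matrix. Using the original $g_i$, put $Z_i'=y_ig_i^\top U'\psi_i$ and $S_i'=\norm{U'\psi_i}_2$. Then $S_i'$ has the law of $S_i$, and $Z_i'$ is $\mathcal N(0,S_i'^2)$ given $S_i'$.

Condition on everything except the randomness of the algorithm. For any statistic of the output with values in $[0,B_i]$, privacy bounds its mean in either run by $e^\varepsilon$ times its mean in the other run, plus $B_i/n$. We use this with $B_i=r^{-q/2}\norm{g_i}_2$, which bounds $|Z_i|$ by \eqref{eq:bessel} and has $\E[B_i]\le C$. For $\varepsilon\le1$, the positive and negative parts of $Z_i$ give
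\[
\E[Z_i]\le\frac{e^\varepsilon-e^{-\varepsilon}}{\sqrt{2\pi}}\,\E[S_i]+\frac Cn .
\]
For $\varepsilon>1$, the statistic $(Z_i-tS_i)_+$ with $t=\sqrt{2\varepsilon}$ gives
\[
\E[Z_i]\le t\,\E[S_i]+e^\varepsilon\,\E[(Z_i'-tS_i')_+]+\frac Cn\le\left(t+e^{\varepsilon-t^2/2}\right)\E[S_i]+\frac Cn .
\]
In both cases, $\E[Z_i]\le3\min\{\varepsilon,\sqrt\varepsilon\}\,\E[S_i]+C/n$.

The $\psi_i$ are unit vectors with second moment $r^{-q}I$, and $n/r^q\ge d^c$. Lemma \ref{lem:bern} thus yields $\E\|\sum_i\psi_i\psi_i^\top\|_{\textup{op}}\le4nr^{-q}$. By Cauchy--Schwarz and \eqref{eq:bessel},
\[
\sum_i\E[S_i]\le\sqrt n\ \E\Big[\Big\|\sum_i\psi_i\psi_i^\top\Big\|_{\textup{op}}^{1/2}\norm U_F\Big]\le2nr^{-q}\sqrt{\E[G(x_s)^2]} .
\]
The prefactor in \eqref{eq:score} is at most $2\beta$, and \eqref{eq:deriv} follows.

Let $Q=\max_sa_{F^2}(s)$. Since $F^4\le F^2$, \eqref{eq:deriv} shows that $a_F$ and $a_{F^2}$ are both Lipschitz with constant $\Lambda=A\sqrt Q+C\beta$. As $x_{\pm1}$ is a test input with label $\pm1$,
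\[
\E[\cR(F)]=1-\big(a_F(1)-a_F(-1)\big)+\frac{a_{F^2}(1)+a_{F^2}(-1)}2\ge1-2\Lambda+(Q-\Lambda).
\]
The inequality $Q-3A\sqrt Q\ge-9A^2/4$ finishes the proof. \qed

\paragraph{Proof of Theorem \ref{thm:main}(a) and (c).} Take any sequence of $(\varepsilon,1/n)$-DP algorithms, and regard $V$ as part of their randomness. Let $F$ be the output $f$ truncated to $[-1,1]$. Then $\cR(F)\le\min\{\cR(f),4\}$, so
\[
\min\{(\cR_{\textup P})_+,4\}\ge\cR(F)-\min\{\cR(f_{\theta^*}),4\}.
\]
Since $\cR(F)\le4$, Lemma \ref{lem:finger} lets us choose, for each $d$, an $M$ that satisfies the conclusion of Lemma \ref{lem:planted} and has $\E[\cR(F)\,|\,M]\ge1-\frac94A^2-o(1)$. Lemma \ref{lem:gd} applies along this sequence. Whenever $n\lambda/\gamma\to\omega$, we obtain
\begin{equation}\label{eq:gap}
\price(\varepsilon,1/n)\ge1-(1+\omega)^{-2}-\tfrac94A^2-o(1).
\end{equation}
For (a), take $q=\ell$, fix $\omega\in(0,\infty)$, and choose $\beta$ so that $n\lambda=\gamma\omega$. Then $\beta\asymp d^\ell/n$, so $1/d\ll\beta\ll1$. Also $\frac94A^2\le C_1\omega^2\min\{\varepsilon^2,\varepsilon\}$ for some $C_1\geq1$ depending only on $\phi$ and $\ell$. The choice $\omega=\varepsilon^{-1/2}$ in \eqref{eq:gap} gives the bound $1-(1+C_1)\varepsilon$. The choice $\omega=1/(4C_1(1+\varepsilon))$ gives the bound $\omega/2$, because $1-(1+\omega)^{-2}\ge3\omega/4$ for $\omega\le1$.

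For (c), take $q=k_--1$ and $\beta=t/d$, where $t\to\infty$ so slowly that $t\ll d$ and $A\le Ctn\varepsilon/d^{k_-}\to0$. Then $n\lambda\asymp tn/d^{k_-}\to\infty$, and \eqref{eq:gap} applies with $\omega=\infty$. \qed

\subsection{Analysis of compression}

\paragraph{Proof of Lemma \ref{lem:sparse}.} Assume $\Sigma\ne0$ and set $\lambda=\varsigma/\sqrt N$. Let $\theta'$ be the projection of $\theta$ on the eigenvectors of $\Sigma$ with eigenvalue at least $\lambda$, and let $h(\xi)=\xi^\top\Sigma^+\theta'$. Then
\[
\norm{\Sigma^{1/2}(\theta-\theta')}_2^2\le\lambda\norm\theta_2^2,\qquad\E[h(\xi)\xi]=\theta',\qquad\E[h(\xi)^2]\le\norm\theta_2^2/\lambda .
\]
The function $\varrho(\xi)=\frac12(1+\xi^\top\Sigma\xi/\norm\Sigma_F^2)$ is a probability density with respect to the law of $\xi$. Draw $\xi_1,\dots,\xi_N$ independently from it, and set $b_i=h(\xi_i)/(N\varrho(\xi_i))$. Then $|b_i|\le2B\norm\theta_2/(\lambda N)\le2B\norm\theta_2/\varsigma$, and $\sum_ib_i\xi_i$ has mean $\theta'$. Adding bias and variance, the expected squared error is at most
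\[
\lambda\norm\theta_2^2+\frac1N\,\E\left[\frac{h(\xi)^2\,\xi^\top\Sigma\xi}{\varrho(\xi)}\right]\le\left(\lambda+\frac{2\varsigma^2}{\lambda N}\right)\norm\theta_2^2=\frac{3\varsigma\norm\theta_2^2}{\sqrt N}.
\]
Some realization does at least as well. \qed

\paragraph{Proof of Theorem \ref{thm:main}(b).} The RHS of \eqref{eq:budget} is $o(1)$, so we may assume $\varepsilon\le1$. Choose $t\to\infty$, with $t\le d$, so slowly that
\begin{equation}\label{eq:t}
t^2\left(d^{k_-}+n^2d^{1-k_+}\right)\log d\ll n\varepsilon .
\end{equation}
Set $\varsigma^2=t(d^{-k_+}+n^{-2})$ and $N=\lceil tn^2\varsigma^2\rceil$.

\emph{GD is close to a short predictor.} Write $\phi=\phi_-+\phi_+$, where $\phi_-$ is the Hermite expansion up to degree $\ell$, and split $\varphi=\varphi_-+\varphi_+$ accordingly. The polynomial $\phi_-$ has degree at most $k_-$, so the vectors $\varphi_-(x)$ span a space $\mathcal S$ of dimension at most $(d+1)^{k_-}$. Both $\phi_\pm$ and their derivatives grow at most polynomially. By Markov's inequality for the empirical moments of the row norms of $V$, with probability $1-o(1)$ the maps $\varphi_\pm$ are bounded by $d^C$ and $d^C$-Lipschitz on the ball of radius $\sqrt d$. This event depends only on $V$, and outside it the algorithm outputs zero.

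Let $\Sigma_+=\E_x[\varphi_+(x)\varphi_+(x)^\top]$. Given $x,x'$, the inner product $\varphi_+(x)^\top\varphi_+(x')$ is an average of $p$ i.i.d.\ terms with bounded variance and mean $\sum_{k\ge k_+}\mu_k^2(x^\top x'/d)^k$. By \eqref{eq:mom},
\[
\E_V\norm{\Sigma_+}_F^2=\E\left[(\varphi_+(x)^\top\varphi_+(x'))^2\right]\le C\left(d^{-k_+}+1/p\right).
\]
So $\norm{\Sigma_+}_F\le\varsigma$ with probability at least $1-C/t$. On $\cG_n$, we also have $\norm{\theta^*}_2^2\le Cn$. Lemma \ref{lem:sparse} with $\xi=\varphi_+(x)$ then gives a function
\begin{equation}\label{eq:class}
h(x)=a^\top\varphi_-(x)+\sum_{i=1}^Nb_i\,\varphi_+(\bar x_i)^\top\varphi_+(x),\qquad a\in\mathcal S,\quad\norm a_2,|b_i|\le d^C,\quad\norm{\bar x_i}_2=\sqrt d,
\end{equation}
with $\norm{h-f_{\theta^*}}^2\le C/\sqrt t$. Here $a$ is the projection of $\theta^*$ on $\mathcal S$.

\emph{Private selection.} The family \eqref{eq:class} depends on $V$, but not on $P$ or on the data. It has at most $(d+1)^{k_-}+N(d+1)$ real parameters. Their ranges are polynomial in $d$, and so is the Lipschitz constant of the map from parameters to functions in the supremum norm. Take a $1/d$-net of the family in that norm and truncate its members to $[-1,1]$. By \eqref{eq:t}, the resulting class $\mathcal F$ has $\log|\mathcal F|=o(n\varepsilon)$. Truncation is $1$-Lipschitz and does not increase the risk, and the loss is $4$-Lipschitz on $[-1,1]$. Hence
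\[
\min_{F\in\mathcal F}\cR(F)\le\cR(f_{\theta^*})+Ct^{-1/4}+4/d .
\]
The algorithm outputs $F\in\mathcal F$ with probability proportional to $\exp(-\frac\varepsilon8\sum_i(F(x_i)-y_i)^2)$. Changing one sample changes each exponent by at most $\varepsilon/2$, so it is $(\varepsilon,0)$-DP. Its average training loss exceeds the minimum over $\mathcal F$ by $s$ with probability at most $|\mathcal F|e^{-n\varepsilon s/8}$. By Hoeffding's inequality, training and test losses differ by $s$ somewhere on $\mathcal F$ with probability at most $2|\mathcal F|e^{-ns^2/8}$. Both probabilities vanish for a suitable $s=o(1)$. All the bounds are uniform in $P\in\cP$, so $\price(\varepsilon,0)\to0$. \qed

\subsection{Analysis of DP-GD}

\paragraph{Proof of Theorem \ref{thm:dpgd}.} Let $\nu=\varepsilon/\sqrt{\log(1/\delta)}$, and choose $t\to\infty$ with $t\nu\to0$ and $t\le\log d$.

\emph{The distribution.} Let $j=\lfloor k/2\rfloor$, and fix disjoint sets $I_1^\pm,\dots,I_j^\pm\subseteq\{1,\dots,d-1\}$ of size $r=\lfloor(d-1)/(2j)\rfloor$. For $\alpha\in[0,1/2]$, draw independent uniform $s\in\{\pm1\}^j$ and $\zeta\in\{\pm1\}^d$, and set
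\[
x_i=\zeta_i\sqrt{1\pm\alpha s_l}\ \text{ for }i\in I_l^\pm,\qquad x_i=\zeta_i\ \text{ otherwise},\qquad y=s_1\cdots s_j\,\zeta_d^{\,k}.
\]
This law is isotropic and lies in $\cP$. For $\alpha>0$, the label is a function of $x$. Consider the group generated by coordinate sign changes and by the swaps of $I_l^+$ with $I_l^-$. It preserves the kernel and the law of $x$, it acts transitively on the support, and each element multiplies $y$ by a constant sign. So $y\cdot\cK y$ is constant, that is, $\cK y=\lambda(\alpha)y$, with
\[
\lambda(\alpha)=\E\left[yy'\,\kk(x^\top x'/d)\right]=\sum_{i\ge0}\mu_i^2d^{-i}\norm{\E[y\,x^{\otimes i}]}_F^2 .
\]
This function is continuous, and $\lambda(0)=0$. For $i_l\in I_l^+$, the entry of $\E[y\,x^{\otimes k}]$ at $(i_1,i_1,\dots,i_j,i_j)$, followed by $d$ if $k$ is odd, equals $\alpha^j$. Hence $\lambda(1/2)\ge cd^{j-k}\ge cd^{-\ell}$, and we can choose $\alpha$ with $\lambda=\lambda(\alpha)=t/n$. By Lemma \ref{lem:gd}, $\cR(f_{\theta^*})=o_\P(1)$.

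\emph{The correlation with the label is small.} Unrolling \eqref{eq:dpgd} gives
\[
\theta_T=v\,\xi+\frac1n\sum_{i=1}^nc_i\varphi(x_i),\qquad v=\frac{2\clip\sigma\sqrt{\eta T}}{n},\qquad|c_i|\norm{\varphi(x_i)}_2\le\eta T\clip\le vn\nu,
\]
where $\xi\sim\mathcal N(0,I_p)$ is independent of $V$ and the data. On $\cG_n$, this gives $|c_i|\le Cvn\nu$. Let $a=\E_{(x,y)}[y\varphi(x)]$. Given $x$, the variable $a^\top\varphi(x)$ is an average of $p$ i.i.d.\ terms with mean $\lambda y$ and bounded variance. Thus $\E\norm a_2^2=\lambda$ and $\E[(a^\top\varphi(x))^2]\le\lambda^2+C/p\le C\lambda^2$. It follows that
\begin{equation}\label{eq:corr}
|\langle f_{\theta_T},y\rangle|\le v|a^\top\xi|+Cv\nu\sum_i|a^\top\varphi(x_i)|=v\,\mathcal O_\P(\sqrt\lambda+t\nu)=o_\P(v).
\end{equation}

\emph{The noise cannot be cancelled.} Let $\Sigma=\E_x[\varphi(x)\varphi(x)^\top]$, with eigenvalues $\lambda_i(\Sigma)$ in non-increasing order. Let $\Pi$ project on the orthogonal complement of the $n$ vectors $\Sigma^{1/2}\varphi(x_i)$. Then $\norm{f_{\theta_T}}^2\ge v^2Z$, where $Z=\|\Pi\Sigma^{1/2}\xi\|_2^2$, and
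\[
\E_\xi[Z]=\tr(\Pi\Sigma)\ge\sum_{i>n}\lambda_i(\Sigma).
\]
Let $\Pi'$ project away from the top $n$ eigenvectors of $\Sigma$, and let $\Phi'$ be the feature matrix of $2n$ fresh samples. Since $\Phi'(I-\Pi')$ has rank at most $n$,
\[
\sum_{i>n}\lambda_i(\Sigma)=\frac1{2n}\,\E\left[\norm{\Phi'\Pi'}_F^2\,\middle|\,V\right]\ge\frac12\,\E\left[\lambda_{\min}(\Phi'\Phi'^\top)\,\middle|\,V\right]\ge c,
\]
with probability $1-o(1)$ over $V$, by Lemma \ref{lem:kernel}. As $Z$ is a non-negative Gaussian quadratic form, for every $b>0$,
\[
\P_\xi(Z\le b)\le e\,\E_\xi[e^{-Z/b}]\le e\,(1+2\,\E_\xi[Z]/b)^{-1/2}.
\]
Therefore $v/\norm{f_{\theta_T}}=\mathcal O_\P(1)$. Together with \eqref{eq:corr}, this gives
\[
\cR(f_{\theta_T})\ge1-\frac{\langle f_{\theta_T},y\rangle^2}{\norm{f_{\theta_T}}^2}=1-o_\P(1),
\]
as claimed. \qed

\section{Concluding remarks}\label{sec:end}

On the data class of \cite{BM}, privacy is free in the window $d^\ell\ll n\ll d^{\ell+1}$ exactly when $\mu_{\ell+1}=0$, and their condition $\mu_2=0$ is the first instance of this rule. Our hard distributions depend on $n$, and they place a drop of the GD learning curve inside the window. They do not contradict the expectation of \cite{BM} for uniform data on the sphere, where that curve is flat.

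We leave three questions open. The learner of Theorem \ref{thm:main}(b) takes exponential time and outputs a function outside the RF model, and we do not know whether an efficient one exists. We also do not know whether the term $n/d^{k_+-1}$ in \eqref{eq:budget} can be reduced, or whether the decay $1/\varepsilon$ in Theorem \ref{thm:main}(a) is the true one.

\appendix

\section{Auxiliary Lemmas}\label{app}

\begin{lemma}\label{lem:bern}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ vectors in a Euclidean space, with $\norm{\xi_i}_2^2\le B$ for some $B\ge1$, and with $\Sigma=\E[\xi_i\xi_i^\top]\preceq I$. Then, for $t\in(0,1]$ and absolute constants $c,C$,
\[
\P\Big(\Big\|\frac1m\sum_i\xi_i\xi_i^\top-\Sigma\Big\|_{\textup{op}}\ge t\Big)\le CB\exp(-cmt^2/B).
\]
\end{lemma}
This is the matrix Bernstein inequality with intrinsic dimension \cite[Theorem 7.7.1]{tropp}. One uses the variance bound $mB(\Sigma+ee^\top)$, for any unit vector $e$, whose intrinsic dimension is at most $B+1$.

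\begin{lemma}[Talagrand; see {\cite[Theorem 5.2.16]{vershynin}}]\label{lem:tal}
If $u$ is uniform on $\{\pm1\}^r$ and $h:\R^r\to\R$ is convex and $1$-Lipschitz, then $\norm{h(u)-\E h(u)}_{\psi_2}$ is at most an absolute constant.
\end{lemma}

The next lemma follows the normalized concentration argument of \cite{wangzhu} and \cite[Lemma C.4]{BM}.

\begin{lemma}\label{lem:kernel}
For $m\le2n$ samples from $P\in\cP$, the event
\[
\cG_m=\Big\{K\succeq cI,\ \ \bar K\succeq cI,\ \ \opnorm{K^{-1}-\bar K^{-1}}\le Cn^{-1/4},\ \sup_{\norm x_2=\sqrt d}\norm{\varphi(x)}_2\le C\Big\}
\]
has probability at least $1-n^{-2}$. On $\cG_n$, we have $\norm{\theta^*}_2^2=Y^\top K^{-1}Y\le Cn$.
\end{lemma}
\begin{proof}
Each event below fails with probability at most $e^{-c\log^2n}$. The bound on $\varphi$ follows from $\opnorm V\le2\sqrt{p/d}$, since $\phi$ is Lipschitz.

We have $|x_i^\top x_j|\le\sqrt d\log n$ for all $i\ne j$. Fix $k>2\kappa$ with $\mu_k\ne0$. By Gershgorin's theorem, the matrix with entries $(x_i^\top x_j/d)^k$ is at least $I/2$. All the other entrywise powers are positive semidefinite, so $\bar K\succeq\mu_k^2I/2$.

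Condition on such inputs, collected in the rows of $X$. Let $v_j$ be the rows of $V$, let $\xi_j=\bar K^{-1/2}\phi(Xv_j)$, and let $\mathcal E_j=\{\norm{Xv_j}_\infty\le\log n\}$. Then
\[
\bar K^{-1/2}K\bar K^{-1/2}=\frac1p\sum_j\xi_j\xi_j^\top,\qquad\E[\xi_j\xi_j^\top]=I,\qquad\E\left[\norm{\xi_j}_2^2\mathbf 1_{\mathcal E_j^c}\right]\le e^{-c\log^2n},
\]
where the last bound uses Cauchy--Schwarz and the fact that the entries of $Xv_j$ are standard normal. By Markov's inequality, the terms on which $\mathcal E_j$ fails contribute at most $1/n$ in operator norm. To the vectors $\xi_j\mathbf 1_{\mathcal E_j}$ we apply Lemma \ref{lem:bern}, with $B=Cn\log^2n$, $t=n^{-1/4}$ and $p=\Omega(n^2)$ summands. This gives $\|\bar K^{-1/2}K\bar K^{-1/2}-I\|_{\textup{op}}\le2n^{-1/4}$, which implies the remaining claims.
\end{proof}

\end{document}
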